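# Iteration Bounds for Primal and Dual Variants of Distributionally Robust SDDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duque and Morton compare three variants of stochastic dual dynamic programming (SDDP) for Wasserstein uncertainty sets. One dualizes the choice of distribution, and two primal variants generate worst-case distributions one at a time. We bound their iteration counts on $T$-stage linear programs whose later stages only charge affine costs on the first-stage decision. Suppose each later stage has $n$ equally likely realizations and the radius is at most $k/n$ times their minimum distance, where $n\ge 8k$. The longest run without ties then has $(\Theta(n/k))^{2kh}$ iterations, where $h=T-1$, $\max\{1,T-2\}$, and $T-2$ for the primal single-cut, primal multicut, and dual multicut algorithms, respectively. With two stages, the dual algorithm thus needs one backward pass, while the primal algorithms can need $2^{\Theta(n)}$. This separation occurs with randomness in the plane, but not on a line. Conversely, under piecewise linear recourse the dual algorithm can be exponentially slower than both primal algorithms. All results assume exact arithmetic, with no stabilization or cut deletion.

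**Key words.** distributionally robust optimization, stochastic dual dynamic programming, Wasserstein distance, iteration complexity

**AMS subject classifications.** 90C15, 90C47, 90C60

## 1. Introduction

In distributionally robust optimization, a decision is evaluated under the least favorable distribution in an uncertainty set. A decomposition algorithm can represent this set in two ways. It can dualize the inner maximization, so that every master problem contains the whole set. Or it can compute a worst-case distribution at each trial point, so that the master contains only the distributions found so far. Bansal, Huang, and Mehrotra [1] take the second, primal, approach for two-stage programs. Philpott, de Matos, and Kapelevich [12] use it within the SDDP algorithm of Pereira and Pinto [11]. See [13] for recent primal methods and [2] for a computational comparison of the two approaches in robust optimization.

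Duque and Morton [5] study both approaches for Wasserstein balls on a finite support. They show that, given the same cuts, the dual multicut master gives a bound at least as tight as the primal multicut master [5, Proposition 3.2]. They also prove that the dual algorithm converges finitely with probability one [5, Theorem 4.5]. The dual master is larger, and no variant is uniformly best in their experiments. This leaves open how many iterations dualization can save, and whether it can ever cost iterations.

Birge and Louveaux [3] bound the iterations of risk-neutral single-cut and multicut methods from above by counting linear pieces. Our upper bounds follow that idea. Lan [8] and Leclère [9] give accuracy-dependent bounds for risk-neutral SDDP. Zhang and Sun [15] treat distributionally robust models and show that exponential dependence on the state dimension is unavoidable for their algorithms. Their examples, like the classical example for Kelley's method [10, section 3.3.2], draw their difficulty from a complicated convex cost function. Exponential examples are also known for Wolfe's method [4] and the double oracle algorithm [14]. To our knowledge, no earlier result separates the algorithms of [5] exponentially, or determines how many distributions a Wasserstein ball can force them to generate.

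We isolate the effect of the uncertainty set by studying *pass-through* instances, in which later stages make no decisions and charge affine costs. Let each later stage have $n$ equally likely realizations, and let the radius be at most $k/n$ times their minimum distance, with $n\ge8k$. Theorem 4.4 shows that the longest run without ties has $(\Theta(n/k))^{2kh}$ iterations, with absolute constants and with $h$ as follows.

| Algorithm | $h$ |
|---|---|
| Primal single-cut (PS) | $T-1$ |
| Primal multicut (PM) | $\max\{1,T-2\}$ |
| Dual multicut (DM) | $T-2$ |

On this class, dualization therefore saves exactly one stage in the exponent relative to PS. The instances behind the lower bound have polynomial size. Their trial points and worst-case distributions are unique before termination, so no tie-breaking or forward sampling rule shortens the run. The construction is a counter with geometrically weighted costs, in the spirit of Klee and Minty [7].

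Section 2 describes the model and algorithms. Section 3 constructs the counter, and section 4 proves the iteration bounds. Section 5 treats general supports in convex position, scalar randomness, and an example in which DM is the slowest variant. Section 6 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $e_j$ is the $j$th unit vector.

## 2. Problem statement

### 2.1. Model

We consider the recursion of [5]:

$$Q_t(x_{t-1},\xi_t)=\min\{c_tx_t+F_{t+1}(x_t): A_tx_t=B_tx_{t-1}+\xi_t,\ x_t\ge0\},$$

$$F_t(x)=\rho_t\big(Q_t(x,\xi_t^1),\dots,Q_t(x,\xi_t^n)\big),\qquad \rho_t(\theta)=\max_{p\in\mathcal P_t}p\cdot\theta .$$

The first stage is deterministic, and $F_{T+1}=0$. We assume the following.

**(A.1)** Each stage $t\ge2$ has $n\ge2$ distinct realizations. The set $\mathcal P_t$ is the Wasserstein ball of radius $r$ on these points, centered at the uniform distribution.

**(A.2)** The feasible region of each stage is nonempty and compact for every feasible incoming state and every realization.

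Explicitly, drop the stage index and let $d^{ij}=\|\xi^i-\xi^j\|$. A *plan* is a matrix $\pi\ge0$ with row sums $1/n$ and cost $\sum_{i,j}d^{ij}\pi^{ij}\le r$. The ball consists of the vectors of column sums of plans.

For a price $\gamma\ge0$, let

$$\nu_i=\max_j(\theta_j-\gamma d^{ij}),\qquad J_i=\operatorname*{argmax}_j(\theta_j-\gamma d^{ij}).$$

Every plan satisfies $\sum_{i,j}\pi^{ij}\theta_j\le\gamma r+\frac1n\sum_i\nu_i$. Equality holds exactly when

$$\pi^{ij}>0\ \Rightarrow\ j\in J_i,\qquad\text{and the cost equals } r \text{ if }\gamma>0.\tag{2.1}$$

Thus, if some plan satisfies (2.1), the optimal plans are precisely those satisfying (2.1). By linear programming duality, such a price always exists.

### 2.2. Algorithms

An iteration solves the current subproblems along a forward path. Its backward pass then computes, at each trial state, a cut for every $Q_t(\cdot,\xi_t^j)$. The primal algorithms also compute a worst-case distribution for the subproblem values at that state.

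Let $\underline Q_t^j$ be the maximum of an initial bound and the cuts for realization $j$. The algorithms model $F_t$ as follows.

- **DM** uses $\rho_t(\underline Q_t^1,\dots,\underline Q_t^n)$, as in subproblem (3.9) of [5].
- **PM** uses the maximum of an initial bound and the functions $\sum_jp_j\underline Q_t^j$, over the distributions $p$ found so far, as in subproblem (3.13) of [5].
- **PS** averages each iteration's cuts under that iteration's distribution. It uses the maximum of an initial bound and these averages.

**(A.3)** Subproblems are solved exactly and without stabilization. No cut or distribution is discarded, and the backward pass uses the cuts it has just added. Initial bounds are valid constants, given as part of the instance.

An iteration is *final* if the model of $F_2$ used in its forward pass is exact at its first-stage trial point. That point is then optimal, and the lower bound equals the optimal value. The *length* of a run is the number of iterations before the first final one.

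### 2.3. Pass-through instances

Let the first stage choose $x$ in a polytope $X$ at cost $cx$. An instance is *pass-through* if each later stage hands $x$ on unchanged and, under realization $j$, charges an affine cost $\theta_{t,j}(x)$. We require this description, and the validity of the initial bounds, on a bounded open set $U\supset X$. The problem is then

$$\min_{x\in X}\ cx+F_2(x),\qquad F_t(x)=\sum_{s=t}^T\rho_s(\theta_s(x)).\tag{2.2}$$

All forward paths have the same states, so the sampling rule has no effect.

An iteration is *tie-free* if the first-stage master has a unique optimal $\hat x$ and each $\theta_t(\hat x)$ has a unique worst-case distribution. A run is tie-free if all iterations before its first final one are.

Any affine costs can be realized with right-hand-side randomness when the realizations are in *convex position*, meaning that each is a vertex of their convex hull. Choose affine functions $\alpha_j$ with $\alpha_j(\xi^j)=0$ and $\alpha_j(\xi^i)\ge1$ for $i\ne j$. For large $H$, the linear program

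$$\min\{\omega:\ x_t=x_{t-1},\ \zeta=\xi,\ \omega\ge\theta_{t,j}(x_t)-H\alpha_j(\zeta)\ \ \forall j\}\tag{2.3}$$

has value $\theta_{t,j}(x_{t-1})$ on $U$ when $\xi=\xi^j$. Loose bounds, shifts, and slack variables put it in the form of section 2.1. The added right-hand sides are constant, so distances are unchanged.

## 3. A long sequence of master problems

We first construct a family of cuts that a cutting-plane method must traverse slowly.

### 3.1. Variables and cuts

Fix integers $m,b\ge1$, and set $K=2bm$ and $\eta=1/(10K)$. The vector $x$ consists of $\sigma$ and the variables $y_{l,a}$, $z_{l,a}$, $u_l$, for *levels* $l\in[m]$ and $a\in[b]$. Put

$$Z_l=\sigma+\sum_{l'<l}\sum_a z_{l',a}.$$

Each level has one affine function for each *letter* in $\{0,1,\dots,2b,*\}$:

$$\begin{aligned}
\phi_{l,0}&=0,\\
\phi_{l,2a-1}&=2a-1-y_{l,a}-Z_l,\\
\phi_{l,2a}&=2a-2y_{l,a}-z_{l,a}-Z_l,\\
\phi_{1,*}&=\sigma-K,\qquad \phi_{l,*}=-K\quad(l\ge2).
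\end{aligned}$$

Let $\psi_{l,i}=u_l-\phi_{l,i}$. The polytope $X$ is defined by requiring all variables to lie in $[0,2K]$ and all $\psi_{l,i}$ to be nonnegative.

List the variables other than $\sigma$ as $\chi_1,\chi_2,\dots$. Start with the $y$'s and then the $z$'s of level 1, continue likewise through level $m$, and end with the $u$'s. Set

$$cx=-\eta\sigma+\sum_i\eta^i\chi_i .$$

Then $|cx|\le1/4$ on $X$.

A *word* $w=(w_1,\dots,w_m)$ of letters defines the cut

$$C_w(x)=K+\sum_{l=1}^m\phi_{l,w_l}(x).$$

Call $w$ *admissible* if it contains no $*$ and every odd letter is followed only by zeros. The number $N_m$ of admissible words satisfies $N_0=1$ and $N_m=(b+1)N_{m-1}+b$, so $N_m=2(b+1)^m-1$.

Let $N=2(b+1)^m$. Set $w^1=(*,0,\dots,0)$, and let $w^2,\dots,w^N$ be the admissible words in decreasing lexicographic order. In particular, $C_{w^1}=\sigma$ and $C_{w^N}=K$.

Under an even letter, the later levels run through a full count. The next, odd, letter then raises $y_{l,a}$. Because $y_{l,a}$ has coefficient $-2$ in $\phi_{l,2a}$, this makes all cuts from that count slack, and the later levels start again.

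### 3.2. Trial points

Let $x^1$ have $\sigma=2K$, $u_1=K$, and all other coordinates zero.

For $w=w^\kappa$ with $\kappa\ge2$, let $\bar l$ be the position of its odd letter, or $\bar l=m$ if it has none. Put $E_l=K+w_1+\dots+w_{l-1}$. Define $x^\kappa$ by $u_l=w_l$ for all $l$ and, for $l\le\bar l$,

$$y_{l,a}=E_l+2a-1\quad\text{if }2a-1>w_l,\qquad z_{l,a}=E_l+2a\quad\text{if }2a-1=w_l .$$

All other coordinates, including $\sigma$, are zero.

**Lemma 3.1.** *Let $\kappa\in[N]$ and $w=w^\kappa$. Then $x^\kappa\in X$ and*

$$\psi_{l,w_l}(x^\kappa)=0,\qquad 1\le\psi_{l,i}(x^\kappa)\le9K\quad(i\ne w_l).\tag{3.1}$$

*Moreover, $C_{w^{\kappa'}}(x^\kappa)\le0$ for all $\kappa'<\kappa$.*

*Proof.* The case $\kappa=1$ follows by substitution, so let $\kappa\ge2$. All coordinates are integers in $[0,2K]$, and $\phi_{l,*}=-K$. For $l\le\bar l$ we have $Z_l=0$, and for numerical letters $i$,

$$\phi_{l,i}(x^\kappa)\ \begin{cases}
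=i,& i\le w_l,\\
=-E_l,& i>w_l,\ i\text{ odd},\\
=-E_l,& i=w_l+1,\ i\text{ even},\\
\le-2E_l,& i>w_l+1,\ i\text{ even}.
\end{cases}\tag{3.2}$$

For $l>\bar l$ we have $w_l=0$ and $Z_l>K\ge2b$, so $\phi_{l,i}<0$ for all $i\ne0$. Hence $w_l$ is the unique maximizing letter at every level, and its value is $u_l$. Since $Z_l\le2K$, every $\phi_{l,i}$ is an integer in $[-8K,K]$. This proves (3.1) and $x^\kappa\in X$.

We have $C_{w^1}(x^\kappa)=\sigma=0$. Let $w'$ be an admissible word preceding $w$, and let $l$ be the first position at which they differ. Then $w'_l>w_l$. Also $l\le\bar l$, because admissible words that agree through an odd letter are equal. Therefore

$$C_{w'}(x^\kappa)=E_l+\phi_{l,w'_l}+\sum_{l'>l}\phi_{l',w'_{l'}}.$$

We apply the last three cases of (3.2).

- If $w'_l$ is odd, the final sum vanishes and the total is zero.
- If $w'_l=w_l+1$ is even, then $l=\bar l$. The first two terms cancel and the sum is nonpositive.
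- Otherwise, the total is at most $-E_l+2b(m-l)<0$. ∎

**Lemma 3.2.** *The point $x^1$ is the unique minimizer of $cx$ on $X$. For $2\le\kappa\le N$, the pair $(x^\kappa,0)$ is the unique solution of*

$$\min\{cx+\omega:\ x\in X,\ \omega\ge C_{w^{\kappa'}}(x)\ \ \forall\kappa'<\kappa\}.\tag{3.3}$$

*Proof.* On $X$ we have $u_1\ge\max\{0,\sigma-K\}$, and the cost of $u_1$ is less than $\eta$. The resulting lower bound on $cx$ strictly decreases in $\sigma$, and its least value is attained only at $x^1$.

Now let $w=w^\kappa$ with $\kappa\ge2$. By Lemma 3.1, $(x^\kappa,0)$ is feasible. Substitute $\omega=\sigma+\omega'$. The first cut becomes $\omega'\ge0$, and the objective becomes

$$\omega'+(1-\eta)\sigma+\sum_i\eta^i\chi_i.\tag{3.4}$$

Assign to each $\chi_i$ a constraint $S_i\ge0$ of (3.3):

- For a $y$ or $z$ variable that vanishes at $x^\kappa$, take its nonnegativity constraint.
- For a positive $y_{l,a}$, take the cut of $(w_1,\dots,w_{l-1},2a-1,0,\dots,0)$.
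- For a positive $z_{l,a}$, take the cut of $(w_1,\dots,w_{l-1},2a,0,\dots,0)$.
- For $u_l$, take $\psi_{l,w_l}\ge0$.

The words used here are admissible and precede $w$. By (3.1) and (3.2), each $S_i$ vanishes at $(x^\kappa,0)$. In $S_i$, the variable $\chi_i$ has coefficient one and no later variable appears. The coefficients of $\omega'$, $\sigma$, and the earlier variables lie in $[0,m+1]$.

This system is triangular, so we can write (3.4) as

$$\text{constant}+\lambda'\omega'+\lambda''\sigma+\sum_i\lambda_iS_i .$$

Since $(m+1)\eta/(1-\eta)<1/2$, backward substitution gives $\eta^i/2\le\lambda_i\le\eta^i$, and then $\lambda',\lambda''\ge1/2-\eta>0$. Every minimizer therefore has $\omega'=\sigma=0$ and $S_i=0$ for all $i$. These equations have only one solution. ∎

Finally, let $x^\circ$ have $\sigma=K$ and all other coordinates zero. At this point $-K\le\phi_{l,i}\le0$ for all $l$ and $i$, so $x^\circ\in X$. We also have

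$$cx+\max\{\sigma,K\}\ge(1-\eta)K\ \text{ on }X,\quad\text{with equality only at }x^\circ.\tag{3.5}$$

Consequently, if $F_2(x^\circ)=K$, any iteration whose model dominates both $C_{w^1}$ and $C_{w^N}$ selects $x^\circ$ and is final.

## 4. Iteration complexity of the three algorithms

We first identify the cuts generated on a pass-through instance and count the distributions that can appear in them.

**Lemma 4.1.** *Assume* (A.1)–(A.3). *On a pass-through instance, suppose each $\theta_t(\hat x)$ has a unique worst-case distribution $p_t$ at the trial point $\hat x$. In all three algorithms, the cut computed for $Q_2(\cdot,\xi_2^j)$ is*

$$\theta_{2,j}(x)+\sum_{t=3}^Tp_t\cdot\theta_t(x).$$

*The primal algorithms compute $p_2$ as the distribution for stage 2.*

*Proof.* All models minorize the corresponding true functions on $U$. This holds initially, and it is preserved by duality and the monotonicity of $\rho_t$.

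Suppose the updated model of $F_{t+1}$ is exact at $\hat x$, as is trivially true for $t=T$. The stage-$t$ subproblems hand on $\hat x$, so their values are exact. Hence their cuts are exact at $\hat x$, and any distribution computed from these values is a true worst-case distribution. Each of the three updated models of $F_t$ is then exact at $\hat x$.

By induction, the cut for $Q_2(\cdot,\xi_2^j)$ is an affine minorant on $U$ that is exact at $\hat x$. The balls are polytopes and the $p_t$ are unique, so $Q_2(\cdot,\xi_2^j)$ equals the displayed affine function near $\hat x$. The cut must coincide with that function. ∎

Let $\Delta_t$ be the least distance between two realizations of stage $t$. The next proof uses the known fact that an extreme plan splits the mass of at most one point; see, e.g., [6].

**Lemma 4.2.** *Assume* (A.1). *If $nr\le k\Delta_t$ for some $k\in[n]$, then $\mathcal P_t$ has at most $(10n/k)^{2k}$ vertices. For any radius, it has at most $n^24^n$ vertices.*

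*Proof.* Without the cost constraint, plans form a product of simplices. Its vertices are the maps $[n]\to[n]$, and its edges join maps that differ at one point. Each vertex of $\mathcal P_t$ is the image of an extreme plan. Such a plan is either a map or a point where the cost hyperplane crosses an edge.

A map of cost at most $r$ moves at most $k$ points. A crossed edge has an endpoint of cost less than $r$, which moves at most $k-1$ points. In both cases, the plan lies on an edge with an endpoint that moves at most $k-1$ points.

The distribution of that endpoint is determined by a set of $k-1$ points, some possibly stationary, and the multiset of their destinations. The image of the edge lies on a line through this distribution with direction $e_j-e_{j'}$. A line contains at most two vertices of $\mathcal P_t$. The number of vertices is therefore at most

$$2n^2\binom n{k-1}\binom{n+k-2}{k-1}\le2k^2\binom{n+1}k\binom{n+k-1}k\le2k^2\Big(\frac{2\mathrm en}k\Big)^{2k}.$$

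The first claim follows from $2k^2\le3^k$ and $(2\mathrm e)^2<30$. For an arbitrary radius, maps yield $\binom{2n-1}{n}\le4^n/2$ distributions, and the same argument applies. ∎

We now connect section 3 to the uncertainty sets. Say that stage $t$ *encodes* a set $I$ of levels if, for every word $w$, there is a distribution $p^w\in\mathcal P_t$ such that:

**(E.1)** $p^w\cdot\theta_t(x)=\sum_{l\in I}\big(2b+\phi_{l,w_l}(x)\big)$ for all $x$.

**(E.2)** For each $\kappa\in[N]$, $p^{w^\kappa}$ is the unique worst-case distribution for $\theta_t(x^\kappa)$.

**Lemma 4.3.** *Assume* (A.1)–(A.3), *and fix an algorithm with $h\ge1$. Consider a pass-through instance with $X$ and $c$ from section 3, whose last $h$ stages encode sets that partition $[m]$. If $h=T-2$, let $\theta_2$ be constant, with a unique worst-case distribution and $\rho_2(\theta_2)=0$.*

*For all sufficiently low initial bounds, the first $N$ iterations are nonfinal and tie-free, with trial points $x^1,\dots,x^N$. In each, the lower bound is at least $K-1/2$ below the optimal value. In all but the last, the trial point is suboptimal by at least $1/2$.*

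*Proof.* By (E.1), $F_2\ge C_w$ for every word $w$, and so $F_2\ge K$. By (E.2), $F_2(x^\kappa)=C_{w^\kappa}(x^\kappa)$. This value is $K$ for $\kappa=N$ and at least $K+1$ otherwise. Thus the optimal value lies in $[K-1/4,K+1/4]$, and $x^\kappa$ costs at least $K+3/4$ for $\kappa<N$.

The first model is constant, so the first trial point is $x^1$. Suppose the trial points so far are $x^1,\dots,x^{\kappa-1}$. We claim that the model on $X$ is $\max_{\kappa'<\kappa}C_{w^{\kappa'}}$. Sufficiently low initial bounds are redundant once the first cuts are present, and Lemma 4.1 gives the rest:

- For PS, the averaged cut at $x^{\kappa'}$ is $C_{w^{\kappa'}}$.
- For PM with $T=2$, the cuts are the functions $\theta_{2,j}$ themselves, and the stored distributions are the $p^{w^{\kappa'}}$.
- For PM and DM with $T\ge3$, the cuts are $\theta_{2,j}+C_{w^{\kappa'}}$. The constant vector $\theta_2$ contributes zero to either model.

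By Lemma 3.2, the next trial point is uniquely $x^\kappa$, and the lower bound is $cx^\kappa\le1/4$. Induction completes the proof. ∎

A suitable constant $\theta_2$ is always available. Give stage 2 the same support as stage $T$, and subtract $\rho_T(\theta_T(x^1))$ from each entry of $\theta_T(x^1)$.

**Theorem 4.4.** *Assume* (A.1)–(A.3). *Fix an $\ell_p$ norm and integers $T\ge2$, $k\ge1$, and $n\ge8k$. For a given algorithm, let $L$ be the greatest length of a tie-free run on a pass-through instance, of any dimension, with $nr\le k\Delta_t$ for all $t\ge2$. Let $h=T-1$ for* PS, *$h=\max\{1,T-2\}$ for* PM, *and $h=T-2$ for* DM.

*If $h=0$, then $L=1$. Otherwise,*

$$2\Big\lfloor\frac n{4k}\Big\rfloor^{2kh}\ \le\ L\ \le\ 2\Big(\frac{10n}k\Big)^{2kh}.$$

*Proof. Upper bound.* A unique worst-case distribution is a vertex. By Lemma 4.2, each stage has at most $V=(10n/k)^{2k}$ vertices. By Lemma 4.1, an iteration is final in the following cases:

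- For PS, the tuple $(p_2,\dots,p_T)$ has occurred before.
- For DM, the tuple $(p_3,\dots,p_T)$ has occurred before.
- For PM, both $p_2$ and $(p_3,\dots,p_T)$ have occurred before, possibly in different iterations.

The lengths are therefore at most $V^{T-1}$, $V^{T-2}$, and $V+V^{T-2}$, respectively. For $h=0$, low initial bounds give length exactly one.

*Lower bound.* Set $b=\lfloor n/(4k)\rfloor-1$ and $m=2kh$. We show that one stage can encode any set $I$ of $2k$ levels.

Split $I$ into $k$ pairs. For each pair $(l,l')$, form a cluster of $4b+4$ realizations, with one *source* for each letter of level $l$ and one *sink* for each letter of level $l'$. Put each remaining realization in a cluster of its own.

If $j$ belongs to cluster $g(j)$, let $\xi^j=(e_j,2e_{g(j)})/\|e_1-e_2\|$. These points are affinely independent, so (2.3) applies. Distances equal one within clusters and are at least two between clusters. Set $r=k/n$.

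Define $\gamma(x)=10K+\frac1k\sum_{l\in I}u_l$ and

$$v_j(x)=\begin{cases}
\psi_{l,i}(x),& j\text{ is the source for letter }i\text{ of level }l,\\
\gamma(x)-\psi_{l',i}(x),& j\text{ is the sink for letter }i\text{ of level }l',\\
0,&\text{otherwise.}
\end{cases}$$

The stage costs are

$$\theta_j=nv_j-\sum_iv_i+4bk-10Kk.\tag{4.1}$$

The vectors $\theta$ and $v$ have the same worst-case distributions.

Let $p^w$ move, in each of the $k$ large clusters, all the mass of source $w_l$ to sink $w_{l'}$. This plan costs exactly $r$, and

$$p^w\cdot\theta=k\gamma-\sum_{l\in I}\psi_{l,w_l}+4bk-10Kk=\sum_{l\in I}(2b+\phi_{l,w_l}).$$

This is (E.1).

For (E.2), take $x=x^\kappa$ and $w=w^\kappa$, and use the price $\gamma(x^\kappa)\ge10K$. By (3.1), every $v_j$ lies in $[0,\gamma]$. In each large cluster, only source $w_l$ has value zero and only sink $w_{l'}$ has value $\gamma$. Hence $v_j-v_i\le\gamma d^{ij}$ for $i\ne j$, with equality only for these $k$ pairs. A plan satisfying (2.1) can move mass only along these pairs. It must spend $k/n$, so it moves the full mass $1/n$ along each. This proves (E.2).

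Lemma 4.3 now gives $N=2(b+1)^{2kh}$ nonfinal, tie-free iterations. At $x^\circ$ we again have $0\le v_j\le\gamma$, and the plan of the zero word satisfies (2.1). Hence $F_2(x^\circ)=K$, and iteration $N+1$ is final by (3.5). The run is therefore tie-free and has length $N$. ∎

For $T=2$ and unrestricted radius, take $k=\lfloor n/8\rfloor$ in the lower bound and use the second part of Lemma 4.2 in the upper bound. The longest tie-free pass-through run of either primal algorithm then has length $2^{\Theta(n)}$, against one for DM.

The slow convergence is not confined to high accuracy. The instances have $O(nT)$ variables and constraints per stage, and polynomial encoding length under the $\ell_1$ or $\ell_\infty$ norm. Their costs on $X$ are polynomially bounded, while the errors in Lemma 4.3 are at least $1/2$. Thus, for $h\ge1$, no bound polynomial in the encoding length and $1/\varepsilon$ holds for reaching accuracy $\varepsilon$, even after total costs are scaled into $[-1,1]$.

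The nominal mean of (4.1) is a negative constant. Initializing the two-stage example with cuts from the risk-neutral model, as suggested in [5], therefore leaves both primal runs unchanged.

## 5. Extensions

### 5.1. Arbitrary supports in convex position

The clusters in Theorem 4.4 serve to attain the exponent $2k$. Exponential behavior does not require them.

**Theorem 5.1.** *Let $\xi^0,\dots,\xi^{n-1}$ be any points in convex position in a Euclidean space, numbered so that $d_i=\|\xi^i-\xi^0\|_2$ is nondecreasing. Suppose that an integer $k\ge1$ and the radius satisfy $n\ge8k+4$ and*

$$k\,d_{n-1}\le nr\le d_1+\dots+d_{\lfloor n/2\rfloor}.$$

*Under* (A.1)–(A.3), *for each algorithm with $h\ge1$, there is a pass-through instance with this support at every stage $t\ge2$ whose first $2\lfloor (n-4)/(4k)\rfloor^{kh}$ iterations are nonfinal and tie-free.*

*Proof.* Set $b=\lfloor(n-4)/(4k)\rfloor-1$ and $m=kh$. By Lemma 4.3 and (2.3), it suffices to encode a set $I$ of $k$ levels.

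Let $n'=\lfloor n/2\rfloor$. Starting at index $n'+1$, assign consecutive blocks of $2b+2$ points to these levels, with one point for each letter. The blocks end by index $n-2$. A word $w$ selects one point in each block. Let $D(w)$ be the sum of their distances $d_i$, with extreme values $D_{\min}$ and $D_{\max}$. Since the blocks are consecutive,

$$D_{\max}-D_{\min}\le d_{n-1}-d_{n'+1}.$$

Choose the largest $f\ge0$ with $d_1+\dots+d_f+D_{\max}\le nr$. The assumptions on $r$ ensure that $f$ exists and that $f<n'$. For every word,

$$0\le R(w):=nr-\sum_{i=1}^fd_i-D(w)<d_{f+1}+D_{\max}-D_{\min}\le d_{n-1}.$$

Let $p^w$ move to $\xi^0$ all the mass of points $1,\dots,f$, all the mass of the selected points, and a fraction $R(w)/d_{n-1}$ of the mass of point $n-1$. This plan costs $r$.

Set $g_i=1$ for $i\in[f]$, and $g_0=g_{n-1}=0$. For the point assigned to letter $a$ of level $l$, set $g_i=\frac12-\psi_{l,a}$. Set $g_i=-1$ otherwise. No three of the points are collinear, so

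$$\tau=\min\{d^{ij}+d_j-d_i:\ j\ne0,\ j\ne i\}>0 .$$

Define

$$\gamma=\frac{11K}\tau+\frac1{nr}\sum_{l\in I}u_l,\qquad v_i=-\gamma d_i-g_i .$$

Then

$$n\,p^w\cdot v-\sum_iv_i=\gamma nr+f+\frac k2-\sum_{l\in I}\psi_{l,w_l}=\text{constant}+\sum_{l\in I}\phi_{l,w_l},$$

where the constant depends on neither $x$ nor $w$. Thus (E.1) holds for $\theta_j=nv_j-\sum_iv_i$ plus a suitable constant.

At $x^\kappa$, for $j\notin\{0,i\}$, (3.1) gives

$$v_j-v_i-\gamma d^{ij}\le-\gamma\tau+g_i-g_j\le-11K+9K+1<0.$$

Also $v_0-v_i-\gamma d_i=g_i$. Condition (2.1) therefore moves all mass with $g_i>0$ to $\xi^0$ and leaves all mass with $g_i<0$ in place. The budget fixes the amount moved from point $n-1$. By (3.1), the resulting distribution is $p^{w^\kappa}$, which proves (E.2). ∎

For example, take $n$ equally spaced points on the unit circle. Then $d_{n-1}\le2$, and $\frac1n\sum_{i\le n/2}d_i$ tends to $\frac4\pi(1-2^{-1/2})>0.37$. For each fixed $r\in(0,1/3]$ and large $n$, we may choose $k=\lfloor\min\{nr/2,(n-4)/8\}\rfloor$. Both primal algorithms then need $2^{\Omega(n)}$ iterations on a two-stage instance with planar randomness.

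### 5.2. Scalar randomness

Two dimensions of randomness are necessary for this two-stage separation. The reason is that the recourse function is convex in the right-hand side.

**Proposition 5.2.** *Assume* (A.1)–(A.3). *On a two-stage pass-through instance with collinear realizations, every run of* PS *or* PM *has length $O(n^4)$, for every radius and every tie-breaking rule.*

*Proof.* Both algorithms model $F_2$ by the initial bound and the functions $p\cdot\theta(x)$ for the distributions found so far. An iteration is therefore final if its *set* of worst-case distributions has occurred before. We show that there are $O(n^4)$ such sets.

Write the realizations as $\xi^1<\dots<\xi^n$. At a trial point, the $\theta_j$ are values of a convex function. Choose an optimal price $\gamma$, and put

$$A=\{i:1\in J_i\},\qquad B=\{i:n\in J_i\},\qquad S=\{i:i\in J_i\}.$$

If $j\in J_i$ and $i'$ lies weakly between $i$ and $j$, then

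$$\nu_{i'}\le\nu_i+\gamma d^{ii'}=\theta_j-\gamma d^{i'j},$$

so $j\in J_{i'}$. Hence $A$ is an initial segment of $[n]$ and $B$ is a final segment.

The quantity $\theta_j-\gamma d^{ij}$ is convex in $\xi^j$ on each side of $\xi^i$, so its maximum is attained at $1$, $i$, or $n$. For $1<i<n$, it follows that $i\in S$ exactly when

$$\frac{\theta_n-\theta_i}{d^{in}}\le\gamma\qquad\text{and}\qquad\frac{\theta_i-\theta_1}{d^{1i}}\ge-\gamma.$$

Both quotients are nondecreasing in $i$, so $S\setminus\{1,n\}$ is an interval. There are thus $O(n^4)$ triples $(A,B,S)$.

For $i<j<n$, we claim that $j\in J_i$ if and only if $i\in B$ and $j\in S$. If $j\in J_i$, then $j\in J_j$ by the observation above. Also $n\in J_i$, because a convex function with an interior maximum is constant. Conversely, if $i\in B$ and $j\in S$, then $j,n\in J_j$. Hence $\theta_j-\gamma d^{ij}=\theta_n-\gamma d^{in}=\nu_i$.

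A symmetric statement holds for $1<j<i$, so $(A,B,S)$ determines every $J_i$. By (2.1), this triple, together with whether $\gamma>0$, determines the set of worst-case distributions. ∎

### 5.3. A tighter master can converge more slowly

Proposition 3.2 of [5] compares masters that hold the same cuts. Under general recourse, it cannot be extended to a comparison of iteration counts, even up to a polynomial factor.

**Theorem 5.3.** *For every $m\ge1$, there is a two-stage instance satisfying* (A.1)–(A.3), *with two realizations and $O(m)$ variables and constraints, on which the run of* DM *has length $2^{m+1}$ and the runs of* PS *and* PM *have length at most three. This holds for every tie-breaking rule.*

*Proof.* Use $X$ and $c$ from section 3 with $b=1$, and take sufficiently low initial bounds. Define

$$G(x)=K+\sum_l\max_i\phi_{l,i}(x),\qquad \ell(x)=3\sigma-2K-y_{1,1}-z_{1,1}.$$

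Let $\xi\in\{0,1\}$ and $r=1/2$, so that the ball contains every distribution on these two points. For large $H$, set

$$Q_2(x,\xi)=\max\{\ell(x)-H\xi,\ G(x)-H(1-\xi)\}.$$

This is the value of a linear program with $O(m)$ variables and constraints. Near $X$, the two recourse functions are $\ell$ and $G$. Thus $F_2=\max\{\ell,G\}$ and $F_2(x^\circ)=K$.

All three algorithms start at $x^1$, where $\ell=4K$ and $G=2K$. They compute the cuts $\ell$ and $\sigma$.

DM uses both cuts. For $\kappa\ge2$ we have $\ell(x^\kappa)<0$, so adding $\ell$ to (3.3) does not change its unique solution. By Lemma 3.1, $G=C_{w^\kappa}$ near $x^\kappa$. Hence DM visits $x^1,\dots,x^N$ in nonfinal iterations and then stops by (3.5). Here $N=2^{m+1}$.

The first distribution of each primal algorithm puts all its mass on the realization with cost $\ell$. Its second master therefore minimizes $cx+\ell(x)$. The unique solution has $y_{1,1}=z_{1,1}=2K$ and all other coordinates zero. Near this point $G=K>\ell$, so the algorithm obtains the cut $K$ and the other point mass. The model of PM now dominates both $\sigma$ and $K$, and its third iteration is final.

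The third master of PS minimizes $cx+\max\{\ell,K\}$. Its value is at most $(1-\eta)K$, the value at $x^\circ$. Any solution other than $x^\circ$ must therefore have $\sigma>K$ and $\ell<\sigma$. Near such a point $G=\sigma$, so PS obtains the cut $\sigma$. By (3.5), its third or fourth iteration is final. ∎

## 6. Conclusions

For tie-free runs on pass-through instances, counting vertices of the Wasserstein ball gives the correct worst-case exponent for all three algorithms of [5]. Dualization replaces exponentially many iterations by one in the two-stage case. With three stages, the dual algorithm can itself need exponentially many. Under general recourse, it can be exponentially faster or exponentially slower than the primal algorithms.

Our examples use geometrically weighted first-stage costs and a state dimension that grows with the instance, so they do not conflict with fixed-dimension bounds such as [9, 15]. We have not shown that the separation persists at constant accuracy after costs are normalized, or under random perturbation of the costs. Both questions remain open.

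## References

[1] M. Bansal, K.-L. Huang, and S. Mehrotra, *Decomposition algorithms for two-stage distributionally robust mixed binary programs*, SIAM J. Optim., 28 (2018), pp. 2360–2383.

[2] D. Bertsimas, I. Dunning, and M. Lubin, *Reformulation versus cutting-planes for robust optimization*, Comput. Manag. Sci., 13 (2016), pp. 195–217.

[3] J. R. Birge and F. V. Louveaux, *A multicut algorithm for two-stage stochastic linear programs*, European J. Oper. Res., 34 (1988), pp. 384–392.

[4] J. A. De Loera, J. Haddock, and L. Rademacher, *The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential*, SIAM J. Comput., 49 (2020), pp. 138–169.

[5] D. Duque and D. P. Morton, *Distributionally robust stochastic dual dynamic programming*, SIAM J. Optim., 30 (2020), pp. 2841–2865.

[6] R. Gao and A. Kleywegt, *Distributionally robust stochastic optimization with Wasserstein distance*, arXiv:1604.02199, 2016.

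[7] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, New York, 1972, pp. 159–175.

[8] G. Lan, *Complexity of stochastic dual dynamic programming*, arXiv:1912.07702, 2019.

[9] V. Leclère, *SDDP has polynomial iteration complexity in the horizon*, arXiv:2610.12713, 2026.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[11] M. V. F. Pereira and L. M. V. G. Pinto, *Multi-stage stochastic optimization applied to energy planning*, Math. Program., 52 (1991), pp. 359–375.

[12] A. B. Philpott, V. L. de Matos, and L. Kapelevich, *Distributionally robust SDDP*, Comput. Manag. Sci., 15 (2018), pp. 431–454.

[13] Y. Tian and B. Zeng, *A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies*, arXiv:2608.04123, 2026.

[14] B. H. Zhang and T. Sandholm, *Exponential lower bounds on the double oracle algorithm in zero-sum games*, in Proceedings of IJCAI, 2024.

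[15] S. Zhang and X. A. Sun, *On distributionally robust multistage convex optimization: New algorithms and complexity analysis*, arXiv:2010.06759, 2020.
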